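# On the limits of alternating least-squares for low-rank approximation of non-negative matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*— For non-negative rank-$r$ approximation in the Frobenius norm, Grussler and Rantzer gave a semi-definite certificate of optimality. They observed that alternating least-squares, with the sign constraint placed on the product of the factors, usually finds the certified optimum. It is shown how far this observation holds. For almost every certified, non-degenerate matrix whose optimum has at least $r^2$ zeros, almost every start near the optimum leads to a non-stationary point. The number $r^2$ is sharp for $r\ge3$. For each $r\ge3$ there are certified matrices on which the method loses any prescribed factor in error, both from the SVD start and, with probability arbitrarily close to one, from a uniformly random start. On an explicit $5\times5$ matrix with $r=3$, it misses the optimum from every rational start and from almost every real start.**

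## I. INTRODUCTION

The singular value decomposition (SVD) provides optimal low-rank approximations, but it does not preserve non-negativity. Grussler and Rantzer [1] showed that the optimal non-negative approximation can often be computed and certified by a semi-definite program. This was extended to general convex constraints in [2].

A much cheaper method is proposed in [1, Section VI-D]. One writes the approximation as $UV$ and minimizes alternately over $U$ and $V$, subject only to $UV\ge0$. It is reported there that the limit points usually agree with the certified optimum, and an analysis is left for future work. To our knowledge, none has been published.

This work supplies an analysis together with lower bounds. For generic certified problems that are non-degenerate in the sense of Section III, local convergence to the optimum is decided by one integer, which we call the defect. The defect is positive as soon as the optimum has $r^2$ zeros. The optimum is then one point on a manifold of fixed points, and the others are not even stationary (see Section IV).

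Two constructions show that the failure is not only local. For each $r\ge 3$, the loss in error is unbounded under the two standard initializations (see Section IV). For a $5\times5$ example, almost every initialization fails (see Section VII). Earlier work is discussed in Section V, and the longer proofs are collected in the appendix.

## II. PRELIMINARIES

Inequalities and positive parts $(\cdot)_+$ are entry-wise. We write $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ for the singular values, $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $\|X\|_r^2=\sum_{i\le r}\sigma_i^2(X)$. For an index set $Z$, the space of matrices supported in $Z$ is $\mathbb R^Z$, and $X_Z$ is the vector of entries of $X$ in $Z$.

Let $M=UV\in\mathbb R^{n\times m}$ have rank $r$, with $U\in\mathbb R^{n\times r}$. The rows of $U$ are $u_i^T$ and the columns of $V$ are $v_j$. The orthogonal projections onto the column and row space of $M$ are $P=P(M)$ and $Q=Q(M)$. We set
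$$\Pi^\perp X:=(I-P)X(I-Q),\qquad \Pi X:=X-\Pi^\perp X .$$
The range $T$ of $\Pi$ is the tangent space of the rank-$r$ matrices at $M$. "Almost every" refers to Lebesgue measure.

## III. ALTERNATING LEAST-SQUARES

*Problem 1:* Given $N\in\mathbb R^{n\times m}_{\ge0}$ and $1\le r<\min\{m,n\}$, minimize $f(M):=\|N-M\|_F^2$ over all $M\ge0$ with $\operatorname{rank}(M)\le r$.

By [1, Theorem 1], the optimal value is at least
$$\max_{D\ge0}\ \|N\|_F^2-\|N+D\|_r^2,$$
with equality if a maximizer $D^*$ fulfils $\sigma_r(N+D^*)>\sigma_{r+1}(N+D^*)$. We use this condition in the following form.

*Definition 1:* $N$ is *certified* if $N=M^*+W-D^*$, where $M^*\ge0$ has rank $r$, $D^*\ge0$, $\langle D^*,M^*\rangle=0$, $W=\Pi^\perp W$ at $M^*$, and $\sigma_1(W)<\sigma_r(M^*)$.

In this case $M^*$ is the unique rank-$r$ SVD-approximation of $N+D^*$. Every feasible $M$ fulfils
$$f(M)\ge\|N+D^*-M\|_F^2-2\langle D^*,N\rangle-\|D^*\|_F^2,$$
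with equality at $M^*$. Hence $M^*$ is the unique solution to Problem 1, and $D^*$ attains the above maximum.

The *alternating non-negative least-squares* method (ANLS) of [1] starts from $V_0\in\mathbb R^{r\times m}$ and computes
$$U_k:=\underset{UV_{k-1}\ge0}{\operatorname{argmin}}\ f(UV_{k-1}),\qquad V_k:=\underset{U_kV\ge0}{\operatorname{argmin}}\ f(U_kV),\qquad M_k:=U_kV_k .$$
Ties are resolved by taking the factor of least Frobenius norm. We call the two half-steps the *row step* and the *column step*. The product $X$ after a row step depends only on the projection $Q$ onto the row space of $V_{k-1}$. It is characterized by the existence of a multiplier $D$ with
$$X=(N+D)Q\ge0,\qquad D\ge0,\qquad\langle D,X\rangle=0. \tag{1}$$
The column step is characterized in the same way, with $X=P(N+D)$. Starts are identified with their row spaces.

*Definition 2:* Let $N$ be certified and let $Z$ be the set of zeros of $M^*$. Then $N$ is *regular* if:

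- (R1) $D^*$ is positive on $Z$.
- (R2) For each $i$, the columns of $M^*$ that vanish in row $i$ are linearly independent. The same holds with rows and columns interchanged.

These are strict complementarity and the linear independence of the active constraints in each half-step.

Let $\mathcal M$ be the set of rank-$r$ matrices that vanish on $Z$. The *defect* of $M=UV\in\mathcal M$ is
$$d(M):=\dim\{E\in\mathbb R^Z:PEQ=0\}=|Z|-\dim\operatorname{span}\{u_iv_j^T:(i,j)\in Z\}.$$
For $(i,j)\in Z$, the matrix $u_iv_j^T$ has trace $m_{ij}=0$. Therefore
$$d(M)\ge|Z|-r^2+1. \tag{2}$$

## IV. MAIN RESULTS

At a fixed point of ANLS, the two half-steps have multipliers $D_1,D_2\in\mathbb R^Z$, and (1) gives $P(D_1-D_2)Q=0$. Stationarity requires a common multiplier. The defect counts the directions in which the two can differ.

*Theorem 1:* Let $N$ be regular and $d:=d(M^*)$. For the starts in some neighbourhood of the row space of $M^*$, the following holds.

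1. If $d=0$, then ANLS converges linearly to $M^*$.
2. If $d>0$ and the defect is constant on $\mathcal M$ near $M^*$, then ANLS converges linearly, and its limits fill a $d$-dimensional manifold through $M^*$. At every other point of this manifold, $f$ decreases to first order along a feasible curve. The starts that lead to $M^*$ form a submanifold of codimension $d$.

Moreover, the regular matrices form a relatively open set, and for almost all of them the defect is constant near $M^*$.

*Corollary 1:* For almost every regular $N$:

1. If $|Z|\ge r^2$, then almost every start near the optimum leads to a non-stationary point.
2. If $M^*$ has at most one zero in each row and column, then $d=\max\{0,|Z|-r^2+1\}$. Thus ANLS converges to $M^*$ from all nearby starts if and only if $|Z|<r^2$.
3. If $r\le2$ or $\min\{m,n\}=r+1$, then $d=0$.

For all $r\ge3$ and $z\ge1$, the regular matrices as in item 2 with $|Z|=z$ contain a non-empty open subset of $\mathbb R^{(r+z)\times(r+z)}$.

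One might still expect the limits to be nearly optimal, at least if the gap between $\sigma_r$ and $\sigma_{r+1}$ is large. The next result excludes this.

*Theorem 2:* Let $r\ge3$, $K>1$ and $0<\eta<1$. There is an entry-wise positive regular matrix $N$, with $2r^2+r-2$ rows and
$$\sigma_{r+1}(N+D^*)\le\eta\,\sigma_r(N+D^*),$$
for which ANLS converges to a matrix $M_\infty$ with
$$\|N-M_\infty\|_F\ge K\,\|N-M^*\|_F>0$$

1. if $V_0$ spans the row space of the rank-$r$ SVD-approximation of $N$, and
2. with probability at least $1-\eta$, if the entries of $V_0$ are independent and uniform on $[0,1]$.

The probability cannot be raised to one. Indeed, $f(M_k)$ is non-increasing, and an open set of positive starts has nearly optimal error after one row step.

## V. OTHER WORK

### A. Alternating minimization

In non-negative matrix factorization (NNMF) the constraints are $U\ge0$ and $V\ge0$. They describe a product set, so the limit points of two-block minimization are stationary [3]. The constraint $UV\ge0$ couples the blocks. It is well known that coupled constraints admit block-wise optima that are not stationary [4]. In games with shared constraints, unequal multipliers give rise to continua of equilibria [5]. What is added here is the dimension of this continuum for Problem 1, the dynamics near it, and the resulting loss.

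Our linearization of the half-steps as projections in the Hessian inner product follows the unconstrained theory (cf. [6]).

### B. Low-rank approximation with sign constraints

Problem 1 is strongly NP-hard for $r=2$, where it coincides with NNMF (see [7] and the concurrent work cited there). This says nothing about certified matrices, which are solved by a semi-definite program. Spurious local minima under non-negative factors are constructed in [8], whereas the limits in Theorem 1 are not local minima. The alternating projections studied in [9] are a different method.

Critical points under a prescribed zero pattern are investigated in [10]. A count similar to (2) appears in the rigidity theory of NNMF [11], where infinitesimal rigidity requires $r^2-r+1$ zeros in the factors.

## VI. DISCUSSION

Each limit in Theorem 1 is the unique minimizer of both convex subproblems. Consequently, it cannot be left by any method that changes one factor at a time, keeps the product non-negative and never increases the error. In particular, damping or proximal terms do not remove these fixed points.

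The results are compatible with the experiments in [1]. The defect can vanish when there are few zeros. Moreover, $f(M)-f(M^*)$ is quadratic in $M-M^*$ on $\mathcal M$, so a run that stalls nearby appears to be optimal.

Some restrictions should be noted. Theorem 1 is local, and it covers neither violations of (R1) or (R2) nor the case $\sigma_r(N+D^*)=\sigma_{r+1}(N+D^*)$. We make no claim about how often random data have a positive defect. Theorem 2 concerns a ratio, and in its construction both errors are small compared with $\|N\|_F$. All statements refer to exact arithmetic.

## VII. EXAMPLE

Let $r=3$ and
$$N_0=\begin{pmatrix}2&1&0&0&1\\1&2&1&0&0\\0&1&2&1&0\\0&0&1&2&1\\1&0&0&1&2\end{pmatrix}.$$
By item 3 of Corollary 1, rank three and size $5\times5$ are the smallest for which generic regular matrices can have a positive defect. Let $\mathbb Q(V_0)$ be the field generated by the entries of $V_0$.

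*Theorem 3:* $N_0$ is regular, and $\lim_k f(M_k)>f(M^*)$ whenever $\sqrt5\notin\mathbb Q(V_0)$. This includes every rational start and almost every real start. Moreover, for almost every non-negative $N$ in a neighbourhood of $N_0$, the same inequality holds for almost every start.

The proof uses the irrationality of the regular pentagon, a device that goes back to Perles (cf. [12]).

*Proof:* Let $\varphi=(1+\sqrt5)/2$, and let $A_1,A_2$ be the 0/1-matrices of the pairs at distance one and two on the 5-cycle. Their joint eigenvalues are $(2,2)$, $(\varphi^{-1},-\varphi)$ and $(-\varphi,\varphi^{-1})$, the last two being double. We have $N_0=2I+A_1$. Put
$$D^*:=\alpha A_2,\qquad \alpha:=\frac{\varphi^3-4}{2+\varphi^2}\approx0.051 .$$
The eigenvalues of $N_0+D^*$ are
$$4+2\alpha\approx4.10,\qquad\varphi^2-\alpha\varphi\approx2.54,\qquad\varphi^{-2}+\alpha\varphi^{-1}\approx0.41 .$$
By the choice of $\alpha$, the first two have ratio $\varphi$. The corresponding eigenvalues of $\varphi I+A_1$ are $\sqrt5\varphi$, $\sqrt5$ and $0$. Hence the rank-3 SVD-approximation $M^*$ of $N_0+D^*$ is a positive multiple of $\varphi I+A_1$. Its zeros are the support of $A_2$, and any two of its columns or rows are independent. Thus $N_0$ is regular.

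Suppose that $f(M_k)\to f(M^*)$. By uniqueness and compactness, $M_k\to M^*$. As shown in Appendix C, all late half-steps then end in $\mathcal M$. The vectors in the current row space that vanish at two prescribed zeros form a line. A late row step therefore only rescales rows, and likewise a late column step only rescales columns. Consequently,
$$\chi(M):=\frac{m_{11}m_{22}}{m_{12}m_{21}}$$
is eventually constant, and $\chi(M_k)=\chi(M^*)=\varphi^2$ for large $k$.

On the other hand, each half-step is an orthogonal projection onto the subspace defined by its active constraints, followed by the least-norm solution of a linear system. All iterates therefore have entries in $\mathbb Q(V_0)$, so $\sqrt5\in\mathbb Q(V_0)$. This is impossible if the entries of $V_0$ are rational or algebraically independent.

For the last assertion, Appendix C shows that $M^*(N)$ is analytic on a ball $\mathcal B$ around $N_0$ and has the same zeros there. As above, convergence to the optimum implies $\chi(M^*(N))\in\mathbb Q(N,V_0)$. Assume that this holds for a set of pairs $(N,V_0)$ of positive measure. By countability there are polynomials $g_1$ and $g_2\ne0$ over $\mathbb Q$ such that
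$$g_2(N,V_0)\,\chi(M^*(N))=g_1(N,V_0)$$
on a set of positive measure, and hence on all of $\mathcal B\times\mathbb R^{3\times5}$. Choose a rational line through $(N_0,0)$ on which $g_2$ does not vanish identically. Along it, $\chi(M^*)$ is a univariate rational function over $\mathbb Q$. Its limit at $(N_0,0)$ is therefore rational, which contradicts $\chi(M^*(N_0))=\varphi^2$. Fubini's theorem concludes the proof. ∎

## VIII. CONCLUSION

A zero duality gap does not make alternating least-squares optimal. For generic regular matrices, local convergence to the optimum holds exactly when the defect vanishes, and this requires fewer than $r^2$ zeros. From rank three on, no approximation factor can be guaranteed for the SVD start or the uniformly random start, however large the singular value gap in the certificate is.

## IX. APPENDIX

### A. Manifolds of fixed points

The following is a standard fact about attracting manifolds. We include a proof because the uniformity in $k$ is needed.

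*Lemma 1:* Let $\Phi$ be a real-analytic map near $0$, and let $\mathcal F\ni0$ be an analytic manifold of fixed points. Assume that $T_0\mathcal F$ has a complement $S$ that is invariant under $A:=\Phi'(0)$, and on which $A$ has spectral radius less than one. Then, near $0$:

- the iterates $\Phi^k$ converge uniformly and at a geometric rate to an analytic submersion $\Phi^\infty$ into $\mathcal F$;
- $\Phi^k(\xi)=A^k\xi+O(|\xi|^2)$, uniformly in $k$.

*Proof:* Choose analytic coordinates $(x,y)$, tangent to $T_0\mathcal F\oplus S$, in which $\mathcal F=\{y=0\}$. Choose $\theta<1$ and a norm in which $A|_S$ has norm less than $\theta$. Since $\Phi(x,0)=(x,0)$, on a small complex ball the image $(x',y')=\Phi(x,y)$ fulfils
$$|y'|\le\theta|y|,\qquad|x'-x|\le|y| .$$
Orbits from a smaller ball thus stay in the first ball and converge geometrically to $\mathcal F$. The holomorphic maps $\Phi^k$ are uniformly bounded and uniformly convergent. Hence $\Phi^\infty$ is analytic, and its derivative $\lim A^k$ at $0$ maps onto $T_0\mathcal F$. Cauchy's estimates give the uniform remainder. ∎

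### B. The half-steps near a zero pattern

Let $M^\circ\ge0$ have rank $r$ and zero set $Z$, and let it fulfil (R2). For rank-$r$ matrices $M$ near $M^\circ$ define
$$L_1(M):=\{X:X=XQ(M),\ X_Z=0\},\qquad L_2(M):=\{X:X=P(M)X,\ X_Z=0\}.$$
Let $\Phi_i(M)$ be the orthogonal projection of $N$ onto $L_i(M)$. Then $\Phi_1(M)=(N+D)Q(M)$, where the multiplier $D\in\mathbb R^Z$ solves $((N+D)Q(M))_Z=0$.

This system splits by rows. Its blocks are Gram matrices of columns of $Q(M)$, which are independent by (R2). Thus $D$ and $\Phi_1$ are analytic in $(N,Q(M))$. By (1), $\Phi_1(M)$ is the row step of ANLS whenever $D\ge0$ and $\Phi_1(M)\ge0$. The same applies to $\Phi_2$.

The same non-singularity shows that $X\mapsto X_Z$ is surjective on $\{X=XQ\}\subset T$. Hence $\mathcal M$ is an analytic manifold near $M^\circ$, and
$$\dim\mathcal M=r(n+m-r)-|Z|,\qquad\dim L_1=nr-|Z|,\qquad\dim L_2=mr-|Z| .$$
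For $M=UV\in\mathcal M$, both $L_i(M)$ are tangent to $\mathcal M$. Their intersection is $\{UGV:u_i^TGv_j=0\text{ on }Z\}$, which has dimension $r^2-|Z|+d(M)$. Therefore
$$S(M):=L_1(M)+L_2(M)\quad\text{has codimension }d(M)\text{ in }T_M\mathcal M. \tag{3}$$

*Lemma 2:* Let $N^\circ=M^\circ+W-D$ with $D\in\mathbb R^Z$, $W=\Pi^\perp W$ and $\sigma_1(W)<\sigma_r(M^\circ)$. For $N=N^\circ$, the point $M^\circ$ is a non-degenerate local minimizer of $f$ on $\mathcal M$. If the defect is constant near $M^\circ$, then Lemma 1 applies

- to $\Phi_2\circ\Phi_1$ on $\mathcal M$ at $M^\circ$, with $N=N^\circ$ and $\dim\mathcal F=d(M^\circ)$, and
- to $(N,M)\mapsto(N,\Phi_2(\Phi_1(M)))$ at $(N^\circ,M^\circ)$.

*Proof:* In singular vector bases of $M^\circ$, a nearby rank-$r$ matrix reads
$$M=\begin{pmatrix}\Sigma+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{21}(\Sigma+\Delta_{11})^{-1}\Delta_{12}\end{pmatrix},\qquad\Delta=\Pi(M-M^\circ).$$
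Let $W_{22}$ be the only non-zero block of $W$. On $\mathcal M$ we have $\langle D,M-M^\circ\rangle=0$, so
$$f(M)-f(M^\circ)=\|\Delta\|_F^2-2\langle W_{22},\Delta_{21}\Sigma^{-1}\Delta_{12}\rangle+O(\|\Delta\|_F^3).$$
The quadratic part is at least $(1-\sigma_1(W)/\sigma_r(M^\circ))\|\Delta\|_F^2$. Hence the Hessian $H$ is an inner product on $T_{M^\circ}\mathcal M$.

Let $X_a(M)$ be an analytic basis of $L_i(M)$, and put $\psi_a(M):=f'(M)X_a(M)$. Since $M^\circ$ is critical, $\psi_a'(M^\circ)\Delta=H(X_a,\Delta)$. Differentiate the relations
$$\psi_a(\Phi_i(M))=0,\qquad\Phi_i(M)-M\in L_i(M)$$
at $M^\circ$. This shows that $\Phi_i'(M^\circ)$ is the $H$-orthogonal projection onto the $H$-orthogonal complement of $L_i$.

The product of the two projections leaves $S=S(M^\circ)$ invariant. It strictly shortens every non-zero vector of $S$, because only vectors orthogonal to both $L_i$ keep their length.

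If the defect is constant, then $S(M)$ has an analytic basis by (3). Let $\mathcal F$ be the set on which $f'(M)$ vanishes on $S(M)$. Its points minimize $f$ on both $L_i(M)$ and are therefore fixed. Since $H$ is definite on $S$, the implicit function theorem shows that $\mathcal F$ is an analytic manifold of dimension $d(M^\circ)$, with tangent space complementary to $S$. If $N$ varies, the same equations define a manifold of fixed points whose tangent space is complementary to the invariant subspace $\{0\}\times S$. ∎

### C. Proof of Theorem 1 and Corollary 1

*Proof* **(Theorem 1):** Take $M^\circ=M^*$. At $M^*$, both $\Phi_i$ have value $M^*$ and multiplier $D^*$. For nearby row and column spaces, the multipliers stay positive on $Z$ by (R1), and the values stay positive outside $Z$. Thus, near $M^*$, the half-steps of ANLS are $\Phi_1$ and $\Phi_2$, and they end in $\mathcal M$.

The defect is upper semi-continuous, so it is constant near $M^*$ if $d=0$. In both cases, Lemmas 1 and 2 give linear convergence to $\mathcal F$, and $\mathcal F=\{M^*\}$ if $d=0$.

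The submersion $\Phi^\infty$ depends on $M$ only through its row space. Hence the analytic map from starts to limits is a submersion into $\mathcal F$ as well, and its fibre over $M^*$ has codimension $d$. Near $M^*$, all of $\mathcal M$ is feasible and $M^*$ is the only critical point of $f$ on $\mathcal M$. This proves items 1 and 2.

By the implicit function theorem, the non-degenerate critical point $M^*$ depends analytically on $N$. The difference $N-M^*$ lies in the normal space $T^\perp\oplus\mathbb R^Z$ of $\mathcal M$, which determines $W$ and $D^*$ continuously. The remaining conditions for regularity are open, so regularity persists with the same $Z$.

Finally, fix $Z$, and consider the semi-algebraic manifold of all $M\in\mathcal M$ that have the independence property in (R2) with respect to $Z$. The defect is integer-valued, semi-algebraic and upper semi-continuous on it. The points at which it is not locally constant therefore form a nowhere dense semi-algebraic subset, which has lower dimension. The union of the affine normal spaces at these points has dimension less than $nm$, and it contains every exceptional $N$. ∎

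*Lemma 3:* Let $r\ge2$, and let $(u_i,v_i)$, $i=1,\dots,z$, be pairs of non-zero vectors in $\mathbb R^r$ with $u_i^Tv_i=0$. After an arbitrarily small perturbation that preserves these equations, the matrices $u_iv_i^T$ span a space of dimension $\min\{z,r^2-1\}$.

*Proof:* Suppose that $u^TGv=0$ for all orthogonal pairs near a given one. Then $Gv$ is parallel to $v$ for an open set of $v$, so $G$ is a multiple of $I$. Hence the products $uv^T$ of those pairs span all matrices of trace zero, and the pairs can be chosen one at a time. ∎

*Proof* **(Corollary 1):** We may assume that the defect is constant near $M^*$. Item 1 follows from (2) and Theorem 1. In item 2, the pairs $(u_i,v_j)$ with $(i,j)\in Z$ can be perturbed independently, so Lemma 3 applies.

For item 3, note that (R2) excludes zero rows and columns. Thus $Z=\emptyset$ if $r=1$. If $r=2$, then (R2) allows at most one zero in each row and column. A row with a zero lies on one of the two boundary rays of the cone generated by the $u_i$, and parallel rows have the same zeros. Hence $|Z|\le2$, and item 2 applies.

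Now let $n=r+1$; the case $m=r+1$ is symmetric. By (R2), any small perturbation of $U$ can be matched by one of $V$ such that $UV\in\mathcal M$. We may therefore assume that the left null vector $w$ of $U$ has no zero entry. If $E\in\mathbb R^Z$ and $U^TEV^T=0$, then $EV^T=wy^T$ for some $y$. Multiplying row $i$ by $u_i$ gives
$$w_i\,y^Tu_i=\sum_je_{ij}m_{ij}=0 .$$
Thus $y=0$, and $E=0$ by (R2).

The last assertion is shown in Appendix D. ∎

### D. Matrices with prescribed zeros

Let $r\ge3$ and $\rho:=r^2-1$. Take an invertible $F\in\mathbb R^{r\times r}$ with rows $(1,\phi_i^T)$, $|\phi_i|<1$, and put $C:=FF^T$, which is entry-wise positive. Choose distinct unit vectors $w_1,\dots,w_z\in\mathbb R^{r-1}$ close to each other. Let $x_i$ and $y_i$ be the normalizations of $F^{-T}(1,w_i^T)^T$ and $F^{-T}(1,-w_i^T)^T$. Since $x_i^TCy_j$ is a positive multiple of $1-w_i^Tw_j$, we have
$$x_i^TCy_i=0,\qquad x_i^TCy_j>0\ \ (i\ne j),\qquad Cx_i>0,\qquad Cy_i>0, \tag{4}$$
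and
$$\Gamma_{ij}:=(x_i^Tx_j)(y_i^Ty_j)>0 .$$
The matrix $\Gamma$ is the Gram matrix of the $x_iy_i^T$. These are orthogonal to $C$, so $\operatorname{rank}\Gamma\le\rho$. By Lemma 3, applied to $(x_i,Cy_i)$, we may assume $\operatorname{rank}\Gamma=\min\{z,\rho\}$.

For small weights $p_i,q_i>0$, let $X$ have rows $\sqrt{p_i}\,x_i^T$ and let $Y$ have columns $\sqrt{q_i}\,y_i$. Define
$$U:=\begin{pmatrix}(I-X^TX)^{1/2}\\X\end{pmatrix},\qquad V:=\begin{pmatrix}(I-YY^T)^{1/2}&Y\end{pmatrix},\qquad M^\circ:=UCV .$$
Then $P=UU^T$ and $Q=V^TV$. By (4), $M^\circ$ is positive except on the diagonal $Z$ of its lower right $z\times z$ block, where it vanishes. Condition (R2) holds. The defect $z-\operatorname{rank}\Gamma$ has the least possible value, so it is locally constant.

For $b\in\mathbb R^z$, let $[b]\in\mathbb R^Z$ be the matrix with $[b]_Z=b$. If $b$ is the all-ones vector, and first the weights and then $\delta>0$ are small, then
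$$N=M^\circ+2\delta\,\Pi^\perp[b]-\delta[b]$$
is positive and regular with $M^*=M^\circ$. Since regularity persists with the same $Z$, this completes the proof of Corollary 1.

### E. Proof of Theorem 2

The idea is to use the zeros in nearly identical pairs. At one zero of each pair it is cheap to correct the row, and at the other it is cheap to correct the column. ANLS ends up dividing each correction almost equally between row and column.

**1) The matrix.** Take $\rho$ pairs $(x_i,y_i)$ as in Appendix D, with Gram matrix $\Gamma_1\succ0$. We give each pair a twin. For $x=x_i$ and $v=Cy_i$, choose a unit vector $w\perp x,v$ and set
$$x'=x+\varepsilon w+\frac{\varepsilon^2v}{2|v|^2},\qquad v'=v-\varepsilon w+\frac{\varepsilon^2x}{2|x|^2}.$$
Then $x'^Tv'=0$ and $x'^Tv=x^Tv'=\varepsilon^2/2$. Let $x_{\rho+i}$ and $y_{\rho+i}$ be the normalizations of $x'$ and $C^{-1}v'$.

For small $\varepsilon>0$, (4) holds for all $z=2\rho$ pairs, and $\Gamma$ is entry-wise positive of rank $\rho$. Moreover,
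$$\Gamma\to\begin{pmatrix}\Gamma_1&\Gamma_1\\\Gamma_1&\Gamma_1\end{pmatrix}\quad\text{as }\varepsilon\to0 .$$
Let $b>0$ be the unit Perron vector of $\Gamma$, with $\Gamma b=\kappa b$. It converges to a positive vector with two equal halves. Hence
$$\Gamma\operatorname{diag}(0,I)\,b=\tfrac\kappa2b+o(1),\qquad\Gamma\operatorname{diag}(I,0)\,b=\tfrac\kappa2b+o(1). \tag{5}$$

For small $h>0$, choose the weights as the diagonals of
$$p:=\operatorname{diag}(hI_\rho,h^2I_\rho),\qquad q:=\operatorname{diag}(h^2I_\rho,hI_\rho).$$
Then $pq=h^3I$, and for all $\lambda\in\mathbb R^z$,
$$([\lambda]Q)_Z=q\lambda,\qquad(P[\lambda])_Z=p\lambda,\qquad(P[\lambda]Q)_Z=h^3\Gamma\lambda. \tag{6}$$
With $B:=[b]$ and $\tau:=(h+h^2-\kappa h^3)^{-1}$, this gives $(\Pi B)_Z=b/\tau$. Define
$$E:=2\Pi^\perp B-\tau\Pi B=(2+\tau)\Pi^\perp B-\tau B,\qquad N:=M^\circ+\delta E .$$
We have $(\Pi E)_Z=-b$ and $E_Z=(1-2/\tau)b>0$. For small $\delta>0$, the matrix $N$ is thus positive and regular, with $M^*=M^\circ$, $D^*=\delta\tau B$ and $\sigma_{r+1}(N+D^*)=O(\delta)$. Furthermore,
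$$0<f(M^*)=\delta^2\|E\|_F^2\le\delta^2(4+\tau)\le\delta^2(4+1/h). \tag{7}$$

**2) The half-steps to first order in $\delta$.** Let $M=M^\circ+\delta\Delta+O(\delta^2)$ have rank $r$, with $\Delta\in T$. Put $R:=\Delta-\Pi E$. Then
$$NQ(M)=M+(N-M)Q(M)=M-\delta RQ+O(\delta^2).$$
Each row contains at most one index $(i,j)\in Z$, and all other entries stay positive. By (1), the multiplier at that index is $(-(NQ(M))_{ij})_+/Q(M)_{jj}$. Hence the row step has multiplier $\delta[\lambda]+O(\delta^2)$ and replaces $R$ by $R(I-Q)+[\lambda]Q$, where
$$t:=q\lambda=\big(b-(R(I-Q))_Z\big)_+ .$$
Likewise, the column step has multiplier $\delta[\mu]+O(\delta^2)$ and replaces $R$ by $(I-P)R+P[\mu]$, where
$$s:=p\mu=\big(b-((I-P)R)_Z\big)_+ .$$
Without the positive parts, these formulas are the linearizations of $\Phi_1$ and $\Phi_2$.

Since $\Pi^\perp R=0$, we have $(I-P)R=(I-P)[\lambda]Q$ after a row step, and $R(I-Q)=P[\mu](I-Q)$ after a column step. By (6), consecutive half-steps therefore obey
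$$s_{k+1}=(b-t_k+\Gamma p\,t_k)_+,\qquad t_{k+1}=(b-s_{k+1}+\Gamma q\,s_{k+1})_+. \tag{8}$$
After a row step,
$$\|E-\Delta\|_F^2\ge\|RQ\|_F^2=\sum_i (t)_i^2/q_i, \tag{9}$$
where $(t)_i$ is the $i$-th entry of $t$. After a column step, the same holds with $s$ and $p$.

*Lemma 4:* If $t_0\ge0$ and $\varepsilon$, $h$, $|t_0|$ are small enough, then (8) gives
$$s_k\ge b/3,\qquad t_k\ge\kappa hb/3\qquad(k\ge1),\qquad\liminf_k t_k\ge b/3 .$$
The same holds with $p$ and $q$ interchanged.

*Proof:* All $o$-terms refer to $(\varepsilon,h,t_0)\to0$ and are uniform in $k$. Consider first (8) without positive parts. Then
$$t_{k+1}=\Gamma qb+\Theta t_k,\qquad\Theta:=(I-\Gamma q)(I-\Gamma p)=I-h\Gamma+O(h^2).$$
The range of $\Gamma$ is invariant under $\Theta$. The non-zero eigenvalues of $\Gamma$ are at least $2c$, for some $c>0$ independent of small $\varepsilon$. On the range of $\Gamma$, both $\Theta$ and $I-h\Gamma$ thus have norm at most $\theta:=1-ch$. By telescoping, their $k$-th powers differ there by $O(kh^2\theta^k)$.

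The vector $t_1-t_0$ lies in the range of $\Gamma$, and by (5) it equals $\kappa hb/2+o(h)$. Hence
$$t_{k+1}-t_k=\Theta^k(t_1-t_0)=\tfrac{\kappa h}2(1-\kappa h)^kb+o(h)(1+kh)\theta^k .$$
The first $k$ error terms sum to $o(\min\{kh,1\})$, while
$$1-(1-\kappa h)^k\ge(1-e^{-\kappa})\min\{kh,1\}.$$
It follows that
$$t_k=t_0+\big(1-(1-\kappa h)^k\big)\big(b/2+o(1)\big).$$
This gives the stated bounds on $t_k$, as well as $0\le t_k\le2b/3$ for all $k\ge0$. Therefore $s_{k+1}\ge b-t_k\ge b/3$. All terms are positive, so the sequence also solves (8). The interchanged case follows from the second relation in (5). ∎

**3) Two kinds of starts.** Let a constant $C_1$ be given. Choose $\varepsilon$ and $h$ small depending on $C_1$, and then $\delta$ small.

(a) Start with a row step from the SVD-approximation of $N$, which is $M^\circ+\delta\Pi E+O(\delta^2)$. Here $R=0$, so the row step has $t=b$, and the next column step has $s=\Gamma pb=O(h)$. Lemma 4 applies with the roles of $(t,p)$ and $(s,q)$ interchanged.

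(b) Start with a column step from the column space of $N\Omega$, where $\Omega\in\mathbb R^{n\times r}$, $V\Omega$ is invertible, and
$$\sigma_1\big(\Omega(V\Omega)^{-1}\big)\le C_1. \tag{10}$$
Put $G:=\Omega(V\Omega)^{-1}V$. Then $NG=M^\circ+\delta EG$ has this column space, and $GQ=G$, $QG=Q$. For $R=EG-\Pi E$ we obtain
$$(I-P)R=(I-P)E(G-Q)=(\Pi^\perp E)G=2(\Pi^\perp B)G .$$
The last $z$ columns of $G$ have norm at most $C_1\sqrt h$. Hence the column step has $s=b+O(\sqrt h)$, and the next row step has $0\le t_0=O(\sqrt h)$. Lemma 4 applies again.

In both cases, at most three half-steps lead to the end of a column step with positive first-order multipliers. For small $\delta$, the iterate then lies in $\mathcal M$. All later first-order multipliers are bounded below by a positive constant.

Now apply Lemmas 1 and 2 at $(N^\circ,M^\circ)=(M^\circ,M^\circ)$, with $N$ as a variable. The iterates of $\Phi_2\circ\Phi_1$ converge, and they agree with the first-order iterates up to $O(\delta^2)$. This bound is uniform in $k$ and in all $\Omega$ that fulfil (10). The multipliers are analytic functions of $N$ and the iterate, so they have the same accuracy. For small $\delta$, all multipliers and all entries outside $Z$ are therefore positive, and these iterates are those of ANLS.

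Half of the $p_i$ and half of the $q_i$ equal $h^2$. By (9) and Lemma 4,
$$f(M_\infty)\ge\delta^2\big(c'h^{-2}-O(\delta)\big),$$
where $c'>0$ is independent of small $\varepsilon$ and $h$. Together with (7), this gives $f(M_\infty)\ge K^2f(M^*)$ once $h$, and then $\delta$, are small enough.

**4) Random starts.** Replace each of the first $r$ columns of $N$ by $\nu$ copies, scaled by $\nu^{-1/2}$. The result is $\tilde N=NJ$ with $J\ge0$ and $JJ^T=I$. The copied columns contain no zeros of $M^*$. Hence $\tilde N$ is positive and regular, with optimum $M^*J$, the same optimal error, and the same singular values in its certificate.

From the first column step on, the iterates for $\tilde N$ are iterates for $N$ multiplied by $J$. For the SVD start this is true from the beginning, so item 1 follows from (a).

Let $V_0$ be uniformly random, and let $\Omega:=JV_0^T$ have columns $\omega_1,\dots,\omega_r$ and upper $r\times r$ block $\Omega_1$. By the central limit theorem,
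$$\big(2\omega_1/\sqrt\nu,\ \omega_2-\omega_1,\ \dots,\ \omega_r-\omega_1\big)$$
converges in distribution as $\nu\to\infty$. The upper block of the limit consists of the all-ones column $\mathbf 1$ and a non-degenerate Gaussian matrix, so it is almost surely invertible.

The matrix $\Omega\Omega_1^{-1}$ is unchanged by column operations on $\Omega$. There is thus a constant $C_0$, depending only on $r$ and $\eta$, such that for all large $\nu$,
$$\Pr\big[\sigma_1(\Omega\Omega_1^{-1})\le C_0\big]\ge1-\eta/2 .$$
Since $V\to(I\ \ 0)$ as $h\to0$, this event implies (10) with $C_1=2C_0$ for small $h$. We fix $\varepsilon$, $h$ and $\delta$ for this $C_1$, with $\delta$ also small enough for the required singular value ratio. The number $\nu$ is chosen last.

The unconstrained minimizer in the first row step is
$$\hat U=N\Omega(V_0V_0^T)^{-1}.$$
Let $a>0$ be the sum of the first $r$ columns of $N$. By the law of large numbers,
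$$\frac{N\Omega}{\sqrt\nu}\to\tfrac12a\mathbf 1^T,\qquad\frac{V_0V_0^T}{r\nu}\to\frac{I+3\,\mathbf 1\mathbf 1^T}{12}$$
in probability. Hence $\sqrt\nu\,\hat U$ converges to a positive multiple of $a\mathbf 1^T$. For large $\nu$, we thus have $\hat U>0$ with probability at least $1-\eta/2$. In that event $\hat UV_0\ge0$, so $U_1=\hat U$, and its column space is that of $N\Omega$.

With probability at least $1-\eta$, the run is therefore of kind (b). This proves item 2. ∎
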